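# Estimation Reduces to Prediction on Bounded-Degree Networks When Treatment Effects Have Low Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment under interference is usually justified by comparing an estimator with the unadjusted one, or with other members of its own family. We ask how precise any estimator can be. We study the total treatment effect in Bernoulli experiments with bounded outcomes and low-order outcome interactions. Suppose that the network has bounded degree and that the treatment effects come from a family of size $e^{o(n)}$, while the vector of baseline outcomes ranges over an arbitrary set. We show that the local asymptotic minimax risk, over all estimators and with its exact constant, equals the minimax error in a deterministic problem of predicting withheld baselines. The baselines need no independence, convexity or smoothness, and the network needs no geometric structure. One exactly unbiased estimator attains this bound for any given countable collection of such sets simultaneously. It is also asymptotically no worse than the unadjusted estimator at every population, whatever the effects. It is obtained from a convex program of exponential size. To treat unrestricted effects, we characterize all continuous unbiased estimators on an arbitrary network. This gives an exact finite-sample variance bound for such estimators when units are independent. An example shows that our estimator's optimality does not extend to unrestricted effects.

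## 1. Introduction

Outcomes in a randomized experiment often vary far more for reasons unrelated to treatment than because of it. Covariate adjustment removes the predictable part of this variation. Without interference, two results support the practice. Lin (2013) showed that a suitable regression adjustment does no asymptotic harm. Efficiency theory (Godambe and Joshi, 1965; Hahn, 1998) shows that, for independent units, adjustment with the best predictor cannot be improved.

Wang and Li (2025) proved a counterpart of the first result for network experiments. They work in the low-order interaction model of Cortez-Rodriguez, Eichhorn and Yu (2023), on networks of bounded degree. Their estimator is asymptotically the best among linear adjustments by a fixed list of covariates.

A counterpart of the second result is harder to obtain. Outcomes on a network may be related through homophily, latent communities or global constraints, so the most useful covariate may be some function of the other units' outcomes. Those outcomes respond to the treatments being analyzed, and there are no independent replicates from which to build a tangent space. It is therefore unclear whether adjustment exhausts the available information. A biased estimator, or one that processes the whole network in some other way, might do better.

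In this paper, we settle this question for bounded-degree networks when the treatment effects have low complexity, allowing any structure in the baselines.

### 1.1 Overview of results

Throughout, assignment is Bernoulli and outcomes are bounded. We use *leave-out estimators*. For each treatment, they subtract a prediction computed without that treatment and without the outcomes it affects. They are unbiased at every population.

Theorem 2 is a no-harm guarantee against arbitrary competitors on bounded-degree networks. Take any subexponential collection of estimators, possibly biased or discontinuous. One leave-out estimator matches the worst-case risk of each of them over a small neighborhood of the true population. This holds wherever the effects are approximated by a given subexponential family.

Theorem 3 identifies the efficiency bound under the same two restrictions. For first-order interactions and a set $\mathcal A$ of baseline vectors, it is the limit of

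$$
\inf_{g}\ \sup_{a\text{ near }\mathcal A}\ \frac1n\sum_{j=1}^n\frac{\big\{\sum_{i\in O_j}a_i-g_j(a_{-O_j})\big\}^2}{p_j(1-p_j)} .
$$

Here $O_j$ is the set of units affected by treatment $j$, and $p_j$ is the probability of that treatment. A similar formula holds at every interaction order. Asymptotically, nothing is lost by requiring exact unbiasedness, or by not knowing which of countably many sets $\mathcal A$ is correct.

Theorem 1 restricts neither the degrees nor the effects. It describes all continuous unbiased estimators. Besides leave-out terms, they may contain certain polynomials in the affected outcomes. These polynomials give the optimal such estimator for independent units (Corollary 1). Under heterogeneous effects they can remove variance that no leave-out estimator removes (Example 1).

### 1.2 Problem setup

There are $n$ units on a known directed graph with self-loops. Let $\mathcal N_i$ be the in-neighborhood of $i$, let $O_j=\{i:j\in\mathcal N_i\}$, and let $O_S=\bigcup_{j\in S}O_j$. All in-degrees and out-degrees are at most $d$. Treatments $Z_j\sim\text{Bernoulli}(p_j)$ are independent, with known $p_j\in[p,1-p]$ and $p>0$. The functions

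$$
\chi_S=\prod_{j\in S}x_j,\qquad x_j=\frac{Z_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad S\subseteq[n],
$$

form an orthonormal basis for functions of $Z$.

Unit $i$ has fixed potential outcomes $Y_i(z)$, and we observe $Z$ and $Y_i=Y_i(Z)$. The target is

$$
\tau=\frac1n\sum_i\tau_i,\qquad \tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0).
$$

An estimator is any function $T(Y,Z)$. It may depend arbitrarily on the network and on fixed covariates $X_i$.

### 1.3 Related work

Without interference, unbiased adjustment by out-of-sample prediction was developed by Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018). Spiess (2025) showed that unbiased estimators in that setting have a sample-splitting representation. Theorem 1 is an analogue under interference, where additional terms appear.

Under interference, Yu, Zhao and Liu (2026) obtain unbiasedness by excluding neighborhoods from the training data, and prove a no-harm property for linear adjustment. Sullivan, Mukherjee and Ghassami (2027) show in a linear exposure model that it suffices to reserve part of a unit's randomization. Our leave-out estimators use the same principle. They also combine candidate estimators across independent components. These papers, like Wang and Li (2025), compare estimators within a specified family.

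Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) give design-based minimax bounds on networks. They also optimize the design, but they study global worst-case rates rather than local constants. Efficiency theory under interference has been developed in superpopulation models with independent clusters (Park and Kang, 2022; Zhang and Imai, 2023) or specified local dependence (Ogburn et al., 2024). Theorems 2 and 3 use no stochastic model for the outcomes.

Two devices in the proofs are borrowed. One is the penalized maximization behind the variational principle of Ekeland (1974). The other is differentiating mutual information with respect to an erasure probability, as in the area theorems of coding theory (Méasson, Montanari and Urbanke, 2008).

## 2. Adjusting by Prediction under Low-Order Outcome Interactions

### 2.1 The model and the SNIPE estimator

Fix an integer $\beta\ge1$, and let $\mathcal S_i^\beta=\{S\subseteq\mathcal N_i:|S|\le\beta\}$.

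**Assumption 1 (Bounded low-order outcomes).** Each $Y_i(\cdot)$ lies in the span of $\{\chi_S:S\in\mathcal S_i^\beta\}$ and takes values in $[-1,1]$.

This assumption is in force throughout. For $\beta\ge d$ it allows arbitrary bounded neighborhood interference. A *population* is a list $\alpha=(Y_i(\cdot))_{i\le n}$ satisfying it, and $\mathcal P_n$ is the set of populations. We use the distance

$$
\|\alpha-\alpha'\|=\frac1n\sum_i\max_z|Y_i(z)-Y_i'(z)|.
$$

A vector $a\in[-1,1]^n$ is identified with the population $Y_i\equiv a_i$.

**Estimator 1 (SNIPE; Cortez-Rodriguez et al., 2023).** Let

$$
\hat\tau_{\rm unadj}=\frac1n\sum_i\omega_iY_i,\qquad \omega_i=\sum_{S\in\mathcal S_i^\beta}\{\chi_S(\mathbf 1)-\chi_S(\mathbf 0)\}\chi_S .
$$

Orthonormality gives $\mathbb E(\omega_iY_i)=\tau_i$. Each neighborhood meets at most $d^2$ neighborhoods. Hence there is a constant $C_0=C_0(d,\beta,p)$ such that, for all functions $f_i$ of $Z_{\mathcal N_i}$,

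$$
\operatorname{Var}\Big(\sum_i\omega_if_i\Big)\le C_0\sum_i\max_z f_i(z)^2. \tag{1}
$$

### 2.2 Leave-out estimators

For a working model $m=(m_i(\cdot))\in\mathcal P_n$, define

$$
\hat\tau_m=\frac1n\sum_i\big[\omega_i\{Y_i-m_i(Z)\}+m_i(\mathbf 1)-m_i(\mathbf 0)\big].
$$

The family of Wang and Li (2025) corresponds to $m_i=\theta^\top X_i$. We allow the adjustment to use outcomes as well.

**Estimator 2 (Leave-out estimator).** For arbitrary functions $v_1,\dots,v_n$, let

$$
\hat\tau(v)=\hat\tau_{\rm unadj}-\frac1n\sum_jx_j\,v_j(Z_{-j},Y_{-O_j}).
$$

The arguments of $v_j$ are independent of $Z_j$, so $\hat\tau(v)$ is unbiased. Every $\hat\tau_m$ has this form, because every mean-zero function of $Z$ is a linear combination of the $\chi_S$ with $S\neq\varnothing$.

### 2.3 The prediction problem

Let $\mathcal S=\bigcup_i\mathcal S_i^\beta\setminus\{\varnothing\}$. For a baseline vector $a$,

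$$
\sum_i\omega_ia_i=\sum_{S\in\mathcal S}c_S(a)\chi_S,\qquad c_S(a)=\{\chi_S(\mathbf 1)-\chi_S(\mathbf 0)\}\sum_{i:\,S\subseteq\mathcal N_i}a_i .
$$

An adjustment tries to cancel the coefficients $c_S(a)$. A *predictor* is a family $h=(h_S)_{S\in\mathcal S}$ of the form $h_S(a)=\sum_{j\in S}h_{S,j}(a_{-O_j})$. Its loss is

$$
\mathcal L(h;a)=\frac1n\sum_{S\in\mathcal S}\{c_S(a)-h_S(a)\}^2 .
$$

This loss involves neither random assignments nor treatment effects. For $\beta=1$ it is the loss displayed in Section 1.1.

## 3. All Continuous Unbiased Estimators

The results of this section hold for every $n$ and every network. For $k\in\mathbb N^n$, write $y^k=\prod_iy_i^{k_i}$ and $|k|=\sum_ik_i$.

**Theorem 1 (Characterization).** An estimator that is continuous in $y\in[-1,1]^n$ is unbiased on $\mathcal P_n$ if and only if it equals $\hat\tau_{\rm unadj}$ plus a finite sum of terms

$$
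\chi_U\,Y^k\,g(Z_{-U},Y_{-O_U}), \tag{2}
$$

where $g$ is continuous, $k$ is supported on $O_U$, and $\beta|k|<|U|$.

Terms with $k=0$ are leave-out terms. The others use the fact that a product of $|k|$ outcomes has interaction order at most $\beta|k|$. Wang and Li (2025) used this fact with $|k|=2$ to estimate variances.

**Corollary 1 (Independent units).** Let the functions $Y_i(\cdot)$ be drawn independently from arbitrary laws, independently of $Z$. The smallest expected design variance of a continuous estimator that is unbiased on $\mathcal P_n$ is

$$
\frac1{n^2}\sum_i\min_{\theta}\ \mathbb E\Big(\omega_iY_i-\tau_i-\sum_{k\ge0}\ \sum_{S\subseteq\mathcal N_i,\ |S|>\beta k}\theta_{k,S}\,\chi_SY_i^k\Big)^2 .
$$

Thus an optimal estimator is a sum of polynomials in the individual outcomes, the $i$th of degree less than $|\mathcal N_i|/\beta$. Covariate adjustment supplies only the terms with $k=0$. The other terms can be decisive.

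**Example 1 (Three latent types).** Let $\beta=1$, $p_j=1/2$, and $|\mathcal N_i|=d$ for an odd $d\ge3$. Put $f_i=d^{-1}\sum_{j\in\mathcal N_i}x_j$, which never vanishes. As $s$ crosses $(1-2/d,1)$, the quantity $\mathbb E\{1/(s^2-f_i^2)\}$ runs from $+\infty$ to $-\infty$. Let $s$ be a root, and define

$$
T=\frac1n\sum_i\Big\{\frac{2Y_i}{f_i}+q_i(Y_i^2-f_i^2)\Big\},\qquad q_i=\frac{-2s}{f_i(s^2-f_i^2)} .
$$

Both $1/f_i$ and $q_i$ are odd in $x$. For $j\in\mathcal N_i$, symmetry gives $\mathbb E(x_j/f_i)=1$ and $\mathbb E(q_ix_j)=\mathbb E(q_if_i)=0$. Hence the $i$th summand is unbiased for $\tau_i$ at every population. When $Y_i(\cdot)$ is $s$, $f_i$ or $-f_i$, the summand equals $0$, $2$ or $-2$ respectively. So $T$ has no error at any population made of these three types.

Now draw the types independently with probabilities $1/2,1/4,1/4$. Let $u_i=1$ for the constant type and $u_i=-1$ otherwise, and set $\zeta=\sum_i\omega_iu_i$. Every leave-out term $x_jv_j$ is orthogonal to $\omega_iu_i$. To see this, average over $u_i$ if $j\in\mathcal N_i$, and over $Z_j$ if not. Since $\mathbb E\omega_i^2=4d$, we obtain $\mathbb E[\{\hat\tau(v)-\tau\}\zeta]=2ds$ and $\mathbb E\zeta^2=4dn$. By Cauchy–Schwarz, every leave-out estimator has expected variance at least $ds^2/n\ge d/(9n)$.

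## 4. Large Sample Properties

We now show that, when the effects have low complexity, no estimator improves on leave-out adjustment in the local minimax sense.

### 4.1 Assumptions

**Assumption 2 (Sparsity).** The constants $d$, $\beta$ and $p$ do not depend on $n$.

Let $\mathcal M\subset\mathcal P_n$ be a finite set of working models containing $0$. We measure the effect heterogeneity that it leaves unexplained by

$$
H(\alpha)=\min_{m\in\mathcal M}\frac1n\sum_i\operatorname{osc}(Y_i-m_i),\qquad \operatorname{osc}f=\max_zf(z)-\min_zf(z).
$$

Adding constants to the outcomes does not change $H$. A small value of $H$ therefore does not restrict the baselines.

The set $\mathcal M$ may have $e^{o(n)}$ elements. This suffices for an $o(1)$-net of the bounded members of any linear family of dimension $o(n)$. It thus covers homogeneous effects, and effects that are linear in $o(n)$ covariates.

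At a single population, some constant estimator has zero error. We therefore evaluate competitors on neighborhoods:

$$
r_\varepsilon(T;\alpha)=\sup_{\alpha'\in\mathcal P_n,\ \|\alpha'-\alpha\|\le\varepsilon}n\,\mathbb E_{\alpha'}\{T-\tau(\alpha')\}^2 .
$$

### 4.2 No harm relative to arbitrary estimators

**Theorem 2 (No worse than any competitor).** For every $\varepsilon>0$ there are $\delta>0$ and $n_0$, depending only on $(\varepsilon,d,\beta,p)$, with the following property. Take any network of degree at most $d$ on $n\ge n_0$ units. Let $\mathcal T$ be any set of estimators, and suppose $|\mathcal T|,|\mathcal M|\le e^{\delta n}$. Then one leave-out estimator $\hat\tau^\ast$ satisfies both of the following.

(a) For every $\alpha\in\mathcal P_n$,

$$
n\operatorname{Var}_\alpha(\hat\tau^\ast)\le\min_{m\in\mathcal M}n\operatorname{Var}_\alpha(\hat\tau_m)+\varepsilon .
$$

(b) For every $\alpha\in\mathcal P_n$ with $H(\alpha)\le\delta$,

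$$
n\operatorname{Var}_\alpha(\hat\tau^\ast)\le\min_{T\in\mathcal T}r_\varepsilon(T;\alpha)+\varepsilon .
$$

Part (a) is a guarantee of the kind proved by Wang and Li (2025), and it holds for all effects. In part (b), the competitors are subject to no regularity condition. Each may be tailored to one model for the baselines and be inconsistent elsewhere. Example 1 shows that no leave-out estimator can satisfy (b) in general if the condition on $H$ is removed.

The proof has two parts. First, the bias of an accurate estimator is small throughout a neighborhood. After $O(n^{3/4})$ edits to a randomly perturbed population, the bias is nearly insensitive to further local changes. This forces the estimator's low-order coefficients to contain a predictor. Second, the edits depend on the unknown population, but they can be described in few bits. We show that so little side information is almost useless to a leave-out estimator.

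### 4.3 The efficiency bound

For each $n$, let $\mathcal A_n\subseteq[-1/2,1/2]^n$ be any nonempty set. Let $\mathcal M_n\ni0$ consist of working models bounded by $1/2$. Put

$$
\mathcal C_n=\{a+m:a\in\mathcal A_n,\ m\in\mathcal M_n\}.
$$

Write $\mathcal C_n^\varepsilon$ for the populations within $\varepsilon$ of a member of $\mathcal C_n$. Write $\mathcal A_n^\varepsilon$ for the vectors in $[-1,1]^n$ within $\varepsilon$ of a member of $\mathcal A_n$. Define

$$
R_n(\varepsilon)=\inf_T\sup_{\alpha\in\mathcal C_n^\varepsilon}n\,\mathbb E_\alpha(T-\tau)^2,\qquad
P_n(\varepsilon)=\inf_h\sup_{a\in\mathcal A_n^\varepsilon}\mathcal L(h;a),
$$

with infima over all estimators and all predictors. Let $V(\mathcal A)=\lim_{\varepsilon\downarrow0}\limsup_nP_n(\varepsilon)$.

**Theorem 3 (Estimation reduces to prediction).** Suppose that Assumptions 1 and 2 hold and that $\log|\mathcal M_n|=o(n)$.

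(a) For every sequence $\mathcal A=(\mathcal A_n)$,

$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}R_n(\varepsilon)=V(\mathcal A).
$$

(b) Let $\mathcal A^{(1)},\mathcal A^{(2)},\dots$ be countably many such sequences, and let $\delta_n\to0$. One sequence of leave-out estimators satisfies

$$
\limsup_{n\to\infty}\ \sup_{\alpha\in(\mathcal C_n^{(k)})^{\delta_n}}n\operatorname{Var}_\alpha(\hat\tau^\ast)\le V(\mathcal A^{(k)})\qquad\text{for every }k.
$$

It also satisfies $\operatorname{Var}_\alpha(\hat\tau^\ast)\le\min_{m\in\mathcal M_n}\operatorname{Var}_\alpha(\hat\tau_m)+o(1/n)$ uniformly over $\mathcal P_n$.

The bound does not depend on $\mathcal M_n$, and covariates enter it only through what they imply about $\mathcal A_n$. The collection in (b) may contain regression models of dimension proportional to $n$, sparse models, and sets defined by rational bounds on local network averages. The radii $\delta_n$ may shrink arbitrarily slowly.

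**Example 2 (Global structure without covariates).** Suppose that distinct members of $\mathcal A_n$ are at distance at least $c>0$. Such a set can have exponentially many members. For $\varepsilon<c/3$ and large $n$, the member $\hat a$ nearest to $a\in\mathcal A_n^\varepsilon$ is determined by $a_{-O_j}$, for any $j$. The predictor $h_S=c_S(\hat a)$ has loss $O(\varepsilon)$. Hence $V(\mathcal A)=0$, and an exactly unbiased estimator has variance $o(1/n)$ on $\mathcal C_n$.

## 5. Discussion

Wang and Li (2025) ask how covariates should be constructed on a network. For bounded degrees and effects of low complexity, Theorem 3 gives a criterion. Features are useful to the extent that they reduce $\mathcal L$, given all the outcomes that are not withheld. Once this loss is minimized, no other form of estimation lowers the local minimax risk.

Three questions remain open. First, our bounds cover arbitrary dependence with effects of low complexity, and arbitrary effects with independent units. We do not know the bound on general networks when both are unrestricted. Example 1 shows that leave-out terms alone cannot attain it. Second, $\hat\tau^\ast$ comes from a convex program of exponential size, and we give no efficient algorithm. Third, our results concern mean squared error. We do not prove a central limit theorem for $\hat\tau^\ast$.

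## References

Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference*.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics*.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

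Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*.

Méasson, C., Montanari, A. and Urbanke, R. (2008). Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*.

Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *Journal of the American Statistical Association*.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika*.

Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. *Econometrica*.

Sullivan, A., Mukherjee, D. and Ghassami, A. (2027). Debiased causal effect estimation under network interference. arXiv:2612.46823.

Wang, X. and Li, S. (2025). Covariate adjustment cannot hurt: Treatment effect estimation under interference with low-order outcome interactions. arXiv:2509.03050.

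Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*.

Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Zhang, Y. and Imai, K. (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.

## Appendix A. Proofs of Theorems

Constants $C$ depend only on $(d,\beta,p)$, and constants $C_\eta$ may also depend on $\eta$. Terms $o(1)$ vanish as $n\to\infty$ with all tuning constants fixed, uniformly over networks, populations and estimators.

### A.1 Proof of Theorem 1

Given $Z_{-U}$, the factor $g$ in (2) is constant, and $Y^k$ has degree less than $|U|$ in $Z_U$. So (2) has mean zero.

For the converse, write the estimator minus $\hat\tau_{\rm unadj}$ as $G(y,z)=\sum_S\chi_S(z)G_S(y)$. Say that $k$ *covers* $S$ if $S$ is a disjoint union of possibly empty sets $S_{i,l}\in\mathcal S_i^\beta$, with $i\le n$ and $1\le l\le k_i$. If $k$ covers $S$, so does every $k'\ge k$. Apply Hall's marriage theorem, giving unit $i$ a total of $\beta k_i$ slots. It shows that $k$ fails to cover $S$ exactly when

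$$
|U|>\beta\sum_{i\in O_U}k_i\quad\text{for some }U\subseteq S. \tag{3}
$$

Suppose first that $G$ is smooth and that $k$ covers $S$. For $y$ in the open cube and small $u_{i,l}$, the functions $Y_i=y_i+\sum_lu_{i,l}\chi_{S_{i,l}}$ form a population. Differentiate $\mathbb EG(Y,Z)=0$ once in each $u_{i,l}$ at zero. The result is

$$
\partial^kG_S(y)=0. \tag{4}
$$

If $G$ is only continuous, convolve it in $y$ with a smooth kernel supported on $[-\gamma,\gamma]^n$. The convolution has mean zero at all populations bounded by $1-\gamma$, so (4) applies to it. Letting $\gamma\to0$ shows that all finite differences of $G_S$ of multi-order $k$ vanish on the cube.

The derivative $\partial^k$ of a tensor Bernstein polynomial of $G_S$ is a linear combination of such differences. Thus $G_S$ is a uniform limit of polynomials containing no monomial $y^k$ for which $k$ covers $S$.

Fix $n$ distinct nodes in $[-1,1]$. For a continuous function of one variable and $0\le l<n$, let $Q_l$ return the degree-$l$ term of its Lagrange interpolant. Put $Q_n=I-\sum_{l<n}Q_l$. Each $Q_l$ is bounded in the uniform norm and annihilates polynomials of degree less than $l$. Acting coordinatewise,

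$$
G_S=\sum_{k\in\{0,\dots,n\}^n}(Q_{k_1}\otimes\dots\otimes Q_{k_n})G_S .
$$

The operator indexed by $k$ annihilates $y^{k'}$ unless $k'\ge k$. So the $k$th term vanishes when $k$ covers $S$. Otherwise take $U$ from (3). Then $k_i<n$ on $O_U$, and the term is $\prod_{i\in O_U}y_i^{k_i}$ times a continuous function of $y_{-O_U}$. Multiplying by $\chi_S=\chi_U\chi_{S\setminus U}$ gives the form (2). ∎

### A.2 Proof of Corollary 1

Let $\mathcal K_i$ be the finite-dimensional affine space of variables inside the $i$th square. For a continuous unbiased $T$, independence gives

$$
\mathbb E\{n(T-\tau)\mid Y_i(\cdot),Z_{\mathcal N_i}\}=g_i(Y_i,Z_{\mathcal N_i})-\tau_i ,
$$

where $g_i$ is continuous and unbiased for $\tau_i$ at every population. By the finite-difference form of (4), the coefficient of $\chi_S$ in $g_i-\omega_iy_i$ is a polynomial of degree less than $|S|/\beta$. Hence $g_i-\tau_i\in\mathcal K_i$.

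Let $\mathcal H_i$ be the square-integrable functions of $(Y_i(\cdot),Z_{\mathcal N_i})$ with conditional mean zero given $Z$. These spaces are mutually orthogonal. Subtracting the conditional mean given $Z$ maps $\mathcal K_i$ into $\mathcal K_i\cap\mathcal H_i$. So the projection of $n(T-\tau)$ on $\mathcal H_i$ lies in $\mathcal K_i$, and Bessel's inequality gives the lower bound. The element of least norm in $\mathcal K_i$ lies in $\mathcal H_i$, so summing these elements attains the bound. ∎

### A.3 Proof of Theorem 2

Put $\Xi=\sum_i(\omega_iY_i-\tau_i)$. We use a constant $\eta\in(0,1/4)$, an integer $L\ge1$, and constants $t_0\le\eta/2$ and $\delta\le\eta^3$. They will be chosen in this order.

For $u\in\{0,\eta/n,\dots,(n-1)\eta/n\}$, call the intervals $[u+l\eta,u+(l+1)\eta)$, $l\in\mathbb Z$, the *$u$-cells*. Quantize each outcome into finitely many intervals of length at most $1/n$. Choose them so that the quantized value $\tilde Y_i$ and $Z_{\mathcal N_i}$ determine the $u$-cell of $Y_i-m_i(Z)$, for every $u$ and every $m\in\mathcal M$. For $R\subseteq[n]$, let

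$$
D(R)=(Z_{-R},\tilde Y_{-O_R}).
$$

Let $\mathcal V$ be the finite-dimensional space of functions $\sum_jx_jv_j(D(\{j\}))$. Let $R_t$ contain each index independently with probability $t$.

**Lemma 1 (Side information).** Let $(\alpha,K)$ have a finitely supported law, where $K$ takes at most $e^{\kappa n}$ values and $\kappa>0$. Let $(\alpha,K)$, $Z$ and $R_t$ be independent. For each $t\in[t_0,2t_0]$, let $\Gamma_t=\sum_{j\notin R_t}x_jv_j$, where $v_j$ is a function of $(t,R_t,K,D(R_t\cup\{j\}))$ and $|v_j|\le B$. Then

$$
\min_{\Gamma\in\mathcal V}\mathbb E(\Xi-\Gamma)^2\le\sup_t\mathbb E(\Xi-\Gamma_t)^2+CBn\Big(t_0+\frac1n+\frac{\sqrt\kappa}{t_0}\Big).
$$

The second lemma concerns perturbations of a population $m+y$, where $m\in\mathcal P_n$ and $y\in[-2,2]^n$. A *mask* is a vector $e\in\{0,1,\ast\}^n$. Set $e_j(z)=0$, $1$ or $z_j$ in the three cases, and define

$$
Y_i^e(z)=m_i(z)+y_i\prod_{j\in\mathcal N_i}e_j(z).
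$$

If more than $\beta$ entries of $e$ in $\mathcal N_i$ equal $\ast$, set $Y_i^e=m_i$ instead. In both cases $Y^e_i(z)$ equals $m_i(z)$ or $m_i(z)+y_i$, so $Y^e\in\mathcal P_n$.

A *restriction* $\sigma$ fixes the entries of $e$ on a set $I_\sigma$. Under $\mathbb E_\sigma$, the other entries are independent and equal $0,1,\ast$ with probabilities $\eta,1-2\eta,\eta$.

For $S\in\mathcal S$, let $J_S=\bigcup_{i\in O_S}\mathcal N_i$. Then $S\subseteq J_S$ and $|J_S|\le\beta d^2$, and each index lies in $J_S$ for at most $C$ sets $S$. Call $S$ *free* if $J_S\cap I_\sigma=\varnothing$. For $A\subseteq S$, let $E_{S,A}$ be the event that $e=0$ on $A$ and $e=1$ on $J_S\setminus A$. For an estimator $T$, put

$$
F_S(e)=n\,\mathbb E_Z\{\chi_S\,T(Y^e(Z),Z)\}.
$$

For free $S$, put $f_{S,A}=\mathbb E_\sigma(F_S\mid E_{S,A})$.

**Lemma 2 (An accurate estimator contains a predictor).** Suppose $|T|\le2$, $m+y\in\mathcal P_n$, and $r_{8d\eta}(T;m+y)\le r\le C_0$. For large $n$, some restriction with $|I_\sigma|\le Cn^{3/4}$ satisfies

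$$
\sum_{S\in\mathcal S}\mathbb E_\sigma F_S^2\le n\{r+o(1)\},\qquad
\max_{S\text{ free}}\Big|\sum_{A\subseteq S}(-1)^{|A|}f_{S,A}-c_S(y)\Big|=o(1). \tag{5}
$$

Both lemmas are proved in Appendix B. We now give each population a label $K$ and variables $\Gamma_t$ to which Lemma 1 applies.

*Step 1: working models.* For $m\in\mathcal M$, define

$$
\Gamma_t^m=\sum_{i\notin O_{R_t}}\{\omega_im_i-\mathbb E(\omega_im_i)\}.
$$

Expanding in the $\chi_S$ shows that this has the form required by Lemma 1, with $K=m$ and $B=C$. By (1), at every population,

$$
\mathbb E(\Xi-\Gamma^m_t)^2\le n^2\operatorname{Var}(\hat\tau_m)+Cn\sqrt{t_0}. \tag{6}
$$

In Steps 2 to 5, fix $\alpha$ with $H(\alpha)\le\delta$, and fix $m$ attaining $H(\alpha)$. Let $T\in\mathcal T$ minimize $r_\varepsilon(T;\alpha)$, and call the minimum $r$. We may assume $r\le C_0$, since otherwise (6) with $m=0$ suffices. Truncating $T$ to $[-2,2]$ does not increase its risk.

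*Step 2: rounding.* Call unit $i$ *exceptional* if the values of $Y_i-m_i$ meet more than one $u$-cell. This happens for at most a fraction $\operatorname{osc}(Y_i-m_i)/\eta+1/n$ of the choices of $u$. Fix $u$ with at most $\delta n/\eta+1$ exceptional units.

Set $y_i=0$ for exceptional units. For the others, let $y_i$ be the point nearest zero in the closure of their cell. Then $m_i(z)+y_i$ lies between $m_i(z)$ and $Y_i(z)$, so $m+y\in\mathcal P_n$. For large $n$,

$$
\|m+y-\alpha\|\le2\eta,\qquad \sum_i\max_z\{Y_i(z)-m_i(z)-y_i\}^2\le C\eta^2n. \tag{7}
$$

Require $(8d+2)\eta\le\varepsilon$, and take $\sigma$ from Lemma 2. For free $S$, the event $E_{S,\varnothing}$ has probability at least $(1-2\eta)^{\beta d^2}$, and every $E_{S,A}$ has probability at least $\eta^{\beta d^2}$. Hence

$$
\sum_{S\text{ free}}f_{S,\varnothing}^2\le n\{r+C\eta+o(1)\},\qquad
\sum_{S\text{ free}}\sum_{A\subseteq S}\mathbb E_\sigma(F_S^2\mid E_{S,A})\le C_\eta n. \tag{8}
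$$

*Step 3: erasures.* Couple $R_t$ with $e$, independently across indices. An index $j\notin I_\sigma$ enters $R_t$ with probability $t/\eta$ if $e_j=0$, and never otherwise. An index in $I_\sigma$ enters with probability $t$. Define

$$
f^R_{S,A}=\mathbb E_\sigma(F_S\mid E_{S,A},\,R_t\setminus J_S).
$$

If $g$ is a mean-zero function of one unfixed entry $e_j$, then

$$
\mathbb E\big[\mathbb E\{g\mid 1(j\in R_t)\}^2\big]=\frac{t\,g(0)^2}{1-t}\le\frac t\eta\cdot\frac{\eta\,g(0)^2}{1-\eta}\le\frac t\eta\,\mathbb Eg^2 .
$$

The same bound holds for every nonconstant component of the Hoeffding decomposition of $F_S$, and the conditional expectations of these components remain orthogonal. With (8), this gives

$$
\sum_{S\text{ free}}\sum_{A\subseteq S}\mathbb E(f^R_{S,A}-f_{S,A})^2\le C_\eta t_0n,\qquad
\sum_{S\text{ free}}\sum_{A\subseteq S}\mathbb E(f^R_{S,A})^2\le C_\eta n. \tag{9}
$$

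*Step 4: truncation.* Draw $\ell$ independently and uniformly from $\{L+1,\dots,2L\}$, and put $B_\ell=2^{2^\ell}$. If $S$ is free and $J_S\cap R_t=\varnothing$, set

$$
\tilde h_S=\sum_{\varnothing\ne A\subseteq S}(-1)^{|A|}f^R_{S,A}\,1(|f^R_{S,A}|\le B_\ell).
$$

Otherwise set $\tilde h_S=0$. We bound $\mathbb E\sum_S\{c_S(y)-\tilde h_S\}^2$ in three parts.

- The sets that are not free, or for which $J_S$ meets $R_t$, contribute at most $Cn\{t_0+o(1)\}$.
- Among the rest, those for which no truncation occurs contribute at most $n\{r+C\eta+C_\eta\sqrt{t_0}+o(1)\}$, by (5), (8) and (9).
- If truncation occurs, then $B_{\ell-1}^2=B_\ell\le\sum_A(f^R_{S,A})^2/B_\ell$. Therefore

$$
\{c_S(y)-\tilde h_S\}^2\le C\sum_A(f^R_{S,A})^2\big\{B_\ell^{-1}+1(B_{\ell-1}<|f^R_{S,A}|\le B_\ell)\big\}.
$$

The intervals $(B_{\ell-1},B_\ell]$ are disjoint. Averaging over $\ell$ and using (9), the third part is at most $C_\eta n/L$.

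Define $\Gamma_t=\Gamma_t^m+\sum_S\chi_S\tilde h_S$. By (1) and (7), the variable $\Xi-\Gamma_t$ differs from $\sum_S\chi_S\{c_S(y)-\tilde h_S\}$ by a term with second moment at most $Cn(\eta^2+t_0)$. At the population $\alpha$, the value of $\tilde h_S$ does not depend on $Z$. Orthonormality now gives

$$
\mathbb E(\Xi-\Gamma_t)^2\le n\big\{r+C\eta+C_\eta(\sqrt{t_0}+1/L)+o(1)\big\}. \tag{10}
$$

*Step 5: the label.* Let $K$ record $m$, $T$, $u$, the exceptional set, $\sigma$, $\ell$, and the values $y_i$ for $i\in O_{I_\sigma}$.

The variable $F_S(e)$ does not involve $y_i$ if $e$ has a zero in $\mathcal N_i$. So when $J_S\cap R_t=\varnothing$, the quantity $f^R_{S,A}$ involves $y_i$ only for $i\in O_{I_\sigma}$ or $i\notin O_{R_t\cup A}$. In the first case $y_i$ is recorded in $K$. In the second it is determined by $K$ and $D(R_t\cup\{j\})$, for any $j\in A$. Assign each term of $\chi_S\tilde h_S$ to one such $j$, and write $\chi_S=x_j\chi_{S\setminus\{j\}}$. This puts $\Gamma_t$ in the form required by Lemma 1, with $B=CB_{2L}$.

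Given $u$, each $y_i$ has $O(1/\eta)$ possible values. So the number of possible labels, including those of Step 1, is at most $e^{\kappa n}$ with

$$
\kappa=2\delta+\operatorname{ent}(\delta/\eta)+o(1),
$$

where $\operatorname{ent}$ is the binary entropy function.

*Step 6: one estimator for all populations.* Let $b_\alpha$ be the smallest right side in Theorem 2 that applies to $\alpha$. Give $\alpha$ the corresponding label, from Step 1 or Step 5. Choose $\eta$ small, then $L$ large, then $t_0$ small, then $\delta$ small, and finally $n_0$ large. By (6), (10) and Lemma 1, every finitely supported prior $\pi$ satisfies

$$
\min_{\Gamma\in\mathcal V}\sum_\alpha\pi_\alpha\,\mathbb E_\alpha(\Xi-\Gamma)^2\le n\sum_\alpha\pi_\alpha(b_\alpha-\varepsilon/2). \tag{11}
$$

Consider the closed sets $\mathcal V_\alpha=\{\Gamma\in\mathcal V:\mathbb E_\alpha(\Xi-\Gamma)^2\le nb_\alpha\}$. Any finitely many of them intersect. Otherwise, the convex set of vectors dominating some risk vector could be separated from $\{w:w_\alpha<nb_\alpha\text{ for all }\alpha\}$. The separating functional would be a prior violating (11).

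Every value of the quantized data has positive probability under some constant population. Hence finitely many of the $\mathcal V_\alpha$ have a bounded intersection. By compactness, some $\Gamma$ belongs to all of them. Take $\hat\tau^\ast=\hat\tau_{\rm unadj}-\Gamma/n$. ∎

### A.4 Proof of Theorem 3

*Prediction is no harder than estimation.* Take $T$ whose scaled risk on $\mathcal C_n^{2\varepsilon}$ is at most $R_n(2\varepsilon)+\varepsilon$. Apply Theorem 2 with $\mathcal T=\{T\}$ and $\mathcal M=\{0\}$, and write the resulting estimator as $\hat\tau(v)$. Define

$$
h_{S,j}(a_{-O_j})=\mathbb E\{\chi_{S\setminus\{j\}}\,v_j(Z_{-j},a_{-O_j})\}.
$$

At the population $a$, the coefficient of $\chi_S$ in $n\hat\tau(v)$ is $c_S(a)-h_S(a)$. Bessel's inequality gives $\mathcal L(h;a)\le n\operatorname{Var}_a\{\hat\tau(v)\}$. Since $H(a)=0$, we obtain $P_n(\varepsilon)\le R_n(2\varepsilon)+2\varepsilon$ for large $n$.

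*Estimation is no harder than prediction.* Take a predictor $h$ whose loss on $\mathcal A_n^\varepsilon$ is at most $r=\min\{P_n(\varepsilon)+\varepsilon,C_0\}$. This is possible because $h=0$ has loss at most $C_0$. Let $\alpha$ be within $\delta/2$ of $a+m\in\mathcal C_n$.

Construct $y$ as in Step 2, but also declare exceptional any unit with $|y_i|>1$. There are at most $\delta n$ such units, because $|a_i|\le1/2$. Use the empty restriction, and masks with entries $0$ and $1$ of probabilities $\eta$ and $1-\eta$. With $y_i^e=y_i\prod_{j\in\mathcal N_i}e_j$, define

$$
F_S(e)=\{c_S(y^e)-h_S(y^e)\}\,1(e\text{ has at most }2\eta n\text{ zeros}).
$$

For small $\eta$, the vector $y^e$ lies in $\mathcal A_n^\varepsilon$ whenever the indicator equals one. So $\sum_SF_S^2\le nr$.

Without the indicator, the alternating sum in (5) would equal $c_S(y)$ exactly. Indeed, $h_{S,j}(y^e)$ does not depend on $e_j$, and $c_S(y^e)=0$ on $E_{S,A}$ for $A\neq\varnothing$. The indicator matters only when there are more than $2\eta n-\beta$ zeros outside $J_S$. This event has exponentially small probability, and $|F_S|\le\sqrt{nr}$. Thus (5) holds.

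The remainder of Appendix A.3 uses only (5) and the fact that $F_S(e)$ ignores $y_i$ when $e$ has a zero in $\mathcal N_i$. It therefore applies here, with the additional exceptional units included in the label count. It gives $R_n(\delta/2)\le P_n(\varepsilon)+2\varepsilon$ for large $n$. The two inequalities prove (a).

*Simultaneous attainment.* For $k,l\le n$, choose $T_{k,l}$ within $1/n$ of minimax on $(\mathcal C_n^{(k)})^{1/l}$. Apply Theorem 2 to these $n^2$ estimators and $\mathcal M_n$. Let $\varepsilon_n\to0$ so slowly that, for large $n$, its size conditions hold and $\delta(\varepsilon_n)\ge2\delta_n$.

Every $\alpha\in(\mathcal C_n^{(k)})^{\delta_n}$ has $H(\alpha)\le2\delta_n$. Once $\delta_n+\varepsilon_n\le1/l$, Theorem 2(b) gives

$$
n\operatorname{Var}_\alpha(\hat\tau^\ast)\le R_n^{(k)}(1/l)+1/n+\varepsilon_n .
$$

Let $n\to\infty$, then $l\to\infty$, and use (a). The last claim is Theorem 2(a). ∎

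## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Let $\Gamma^\ast$ be the $L^2$ projection of $\Xi$ on $\mathcal V$. For a fixed set $R$, define

$$
\rho_R=\mathbb E\{\Gamma^\ast\mid D(R)\},\qquad\Phi(R)=\mathbb E\rho_R^2,\qquad\Psi(R)=I(K;D(R)),
$$

where $I(\cdot\,;\cdot)$ is mutual information. Both $\Phi$ and $\Psi$ decrease as $R$ grows. Moreover, $0\le\Phi\le C_0n$ and $0\le\Psi\le\kappa n$.

Write $\Delta_j\Phi(R)=\Phi(R)-\Phi(R\cup\{j\})$. Differentiating the product measure gives

$$
-\frac{d}{dt}\mathbb E\Phi(R_t)=\frac1{1-t}\,\mathbb E\sum_{j\notin R_t}\Delta_j\Phi(R_t),
$$

and likewise for $\Psi$. Apply the mean value theorem to the expectation of $\Phi/(C_0n)+\Psi/(\kappa n)$. It yields $t\in[t_0,2t_0]$ with

$$
\mathbb E\sum_{j\notin R_t}\Delta_j\Phi(R_t)\le\frac{2C_0n}{t_0},\qquad
\mathbb E\sum_{j\notin R_t}\Delta_j\Psi(R_t)\le\frac{2\kappa n}{t_0}. \tag{12}
$$

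Condition on $R_t=R$, and take $j\notin R$. Write $D=D(R)$ and $D'=D(R\cup\{j\})$. Put

$$
W_j=\sum_{i\in O_j}\omega_iY_i,\qquad \bar W_j=\mathbb E(W_j\mid D),\qquad \xi_j=x_j(\rho_R-\rho_{R\cup\{j\}}-\bar W_j).
$$

The treatment $Z_j$ is independent of $(K,D',\Xi-W_j)$. So for every function $g$ of $(K,D')$,

$$
\mathbb E(x_jg\,\Xi)=\mathbb E(x_jg\,W_j),\qquad \mathbb E(x_jg\,\rho_{R\cup\{j\}})=0. \tag{13}
$$

If $g$ depends only on $D'$, then $x_jg$ is a function of $D$ and belongs to $\mathcal V$. It is therefore orthogonal to $\Gamma^\ast-\Xi$. Together with (13), this gives $\mathbb E(\xi_j\mid D')=0$. Also, $\mathbb E\xi_j^2\le C\{1+\Delta_j\Phi(R)\}$.

Let $\mu$ be the conditional law of $D$ given $D'$, and let $\mu_K$ be its conditional law given $(D',K)$. By Cauchy–Schwarz,

$$
|\mathbb E(\xi_j\mid D',K)|=\Big|\sum\xi_j(\mu_K-\mu)\Big|
\le\Big\{\sum(\sqrt{\mu_K}-\sqrt\mu)^2\Big\}^{1/2}\Big\{2\sum\xi_j^2(\mu_K+\mu)\Big\}^{1/2}.
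$$

The first sum on the right is at most the Kullback–Leibler divergence of $\mu_K$ from $\mu$, whose mean is $\Delta_j\Psi(R)$. Hence

$$
|\mathbb E(v_j\xi_j)|\le CB\{\Delta_j\Psi(R)\}^{1/2}\{1+\Delta_j\Phi(R)\}^{1/2}. \tag{14}
$$

Now use $\Gamma_t^2\ge2\rho_R\Gamma_t-\rho_R^2$, the bound $\mathbb E\rho_R^2\le\mathbb E(\Gamma^\ast)^2$, and (13):

$$
\mathbb E(\Xi-\Gamma_t)^2\ge\mathbb E\Xi^2-\mathbb E(\Gamma^\ast)^2+2\sum_{j\notin R}\mathbb E(v_j\xi_j)-CB\sum_{j\notin R}\mathbb E|W_j-\bar W_j| .
$$

The first two terms on the right sum to $\mathbb E(\Xi-\Gamma^\ast)^2$. Average over $R_t$. By (12), (14) and Cauchy–Schwarz, the third term is at most $CBn\sqrt\kappa/t_0$ in absolute value.

Finally, $|W_j-\bar W_j|\le C$ always, and $|W_j-\bar W_j|\le C/n$ unless $R_t$ meets $\bigcup_{i\in O_j}\mathcal N_i$. That event has probability at most $2d^2t_0$. So the last term is at most $CBn(t_0+1/n)$ in absolute value. ∎

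### B.2 Proof of Lemma 2

Consider restrictions with $|I_\sigma|\le n^{4/5}$. Outside an event of exponentially small probability, at most $4\eta n$ entries of $e$ differ from $1$. In that case $\|Y^e-(m+y)\|\le8d\eta$. Since $|T-\tau|\le4$,

$$
n^2\,\mathbb E_\sigma\mathbb E_Z\{T(Y^e(Z),Z)-\tau(Y^e)\}^2\le n\{r+o(1)\}. \tag{15}
$$

Bessel's inequality gives the first claim in (5) for every such restriction.

Define the average scaled bias

$$
b(\sigma)=n\,\mathbb E_\sigma\mathbb E_Z\{T(Y^e(Z),Z)-\tau(Y^e)\}.
$$

By (15), $|b(\sigma)|\le C\sqrt n$. Among the restrictions considered, choose $\sigma$ to maximize

$$
b(\sigma)-n^{-1/4}|I_\sigma| .
$$

Comparison with the empty restriction gives $|I_\sigma|\le Cn^{3/4}$.

Let $S$ be free. For large $n$, every extension $\sigma'$ of $\sigma$ to $I_\sigma\cup J_S$ is also among the restrictions considered. So $b(\sigma')-b(\sigma)\le\beta d^2n^{-1/4}$. These differences average to zero under $\mathbb E_\sigma$, and each extension has probability at least $\eta^{\beta d^2}$. It follows that

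$$
|b(\sigma')-b(\sigma)|\le C_\eta n^{-1/4}\quad\text{for every such }\sigma'. \tag{16}
$$

Introduce the weights $\lambda_j(\ast)=1$, $\lambda_j(1)=-p_j$ and $\lambda_j(0)=-(1-p_j)$, which sum to zero. For any function $g$ on $\{0,1\}$, checking $z_j=0$ and $z_j=1$ gives

$$
\sum_{e_j}\lambda_j(e_j)\,g(e_j(z))=(z_j-p_j)\{g(1)-g(0)\}. \tag{17}
$$

Fix the mask outside $S$, with $e=1$ on $J_S\setminus S$. Every unit in $O_S$ then has at most $|S|\le\beta$ stars in its neighborhood. So $Y^e(z)$ depends on $(e_j)_{j\in S}$ only through the numbers $e_j(z)$. Apply (17) to each $j\in S$, and average over $Z$ and the mask outside $J_S$:

$$
\sum_{e_S}\Big\{\prod_{j\in S}\lambda_j(e_j)\Big\}\,n\,\mathbb E_\sigma\big[\mathbb E_ZT(Y^e(Z),Z)\mid e_{J_S}\big]
=\prod_{j\in S}\sqrt{p_j(1-p_j)}\ \sum_{A\subseteq S}(-1)^{|A|}f_{S,A}. \tag{18}
$$

Identity (18) holds for every estimator, including $\hat\tau_{\rm unadj}$. For that estimator, the alternating sum on the right equals $c_S(y)$. The contributions of $m$ cancel, as do those of units with $S\not\subseteq\mathcal N_i$. Each remaining unit contributes $y_i\,\mathbb E(\omega_i\chi_S)$ when $A=\varnothing$, and zero otherwise.

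Subtract the identity for $\hat\tau_{\rm unadj}$ from the one for $T$. Because $\hat\tau_{\rm unadj}$ is unbiased, the left side becomes a combination of at most $3^\beta$ values $b(\sigma')$, with bounded coefficients that sum to zero. By (16), it is at most $C_\eta n^{-1/4}$ in absolute value. This proves the second claim in (5). ∎
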